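\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathsf{W}_1}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Poisson structure at the volume threshold]{Poisson Structure at the Volume Threshold for Gaussian Vectors, Stationary Point Sets and Subexponential Subsets of the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Seen from a random location in high dimension, the distances to the nearest points of an i.i.d.\ sample are asymptotically Poisson. We prove that without any independence only two things can change: the intensity can be random (possibly zero), and the points can come in tight clusters. This holds along subsequences, at the scale where a ball contains a bounded number of points on average, for all stationary point processes of finite intensity in $\R^n$ and for all families of $N$ points of the Boolean cube with $N\to\infty$ and $\log N=o(n)$. The same classification holds for the extremes of centred Gaussian vectors with unit variances, normalized as in the independent case, with no assumption on the correlations. The key step is a zero--one law: two extreme points are nearly orthogonal or nearly identical. As an application, in the same range of $N$, no measure on $N$ points of the cube beats the expected matching distance of the empirical measure by more than $o(\sqrt{n/\log N})$, and every measure that matches it to this precision has Poisson statistics.
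\end{abstract}

\maketitle

\section{Introduction}

Let $\B=\{-1,1\}^n$ carry the Hamming distance $d$ and the uniform measure $\mu$, and let $\mu_N$ be the empirical measure of $N$ independent uniform points. Feng \cite{Fen25} estimated the matching distance $\E[\W(\mu_N,\mu)]$ in several ranges of $N$. He observed that it is close to the \emph{volume threshold}, the radius at which $N$ balls have total measure one, and he suggested that $\R^n$ behaves similarly when $n$ is large.

What happens at the volume threshold is decided by the few points that lie nearest to a random location. For an i.i.d.\ sample their rescaled distances form a Poisson process. What else can they form if the points are placed at will, for instance on a good code or a dense lattice?

The Gaussian version of this question is classical, and it has been answered under conditions on the correlations. Berman \cite{Ber64} showed that weakly correlated stationary sequences have the same limiting maximum as independent ones. Mittal and Ylvisaker \cite{MY75} found that correlations of order $1/\log n$ add a random shift. Hsing, H\"usler and Reiss \cite{HHR96} found that correlations $1-O(1/\log n)$ create clusters. For arbitrary correlations there are one-sided comparisons with the independent case, due to \v{S}id\'ak \cite{Sid67} and, recently, to Mulgund \cite{Mul26}. There are also theorems producing many nearly orthogonal near-maxima \cite{Cha14,DEZ15}. These results do not identify the limit. For point sets, Poisson statistics are known for \emph{random} lattices \cite{Sod11}; see \cite{Ord25} for related bounds on quantization. The decorrelation principle of Torquato and Stillinger \cite{TS06} predicts that unconstrained correlations in disordered packings disappear in high dimension.

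We show that a random shift and clusters are the only phenomena that can occur. We treat three settings. In each of them $n\to\infty$, every point $i$ has a \emph{height} $x_i$, and every pair has an \emph{overlap} $q_{ij}\le1$.

\begin{enumerate}
\item[(a)] \emph{The Boolean cube.} Let $N\to\infty$ with $\log N=o(n)$, let $c_1,\dots,c_N\in\B$ be arbitrary, and let $X\sim\mu$. Let $r$ be the least integer with $N\sum_{k\le r}\binom nk\ge2^n$, and let $\lambda=\log\frac{n-r}{r}$. Put
\[ x_i=\lambda\,(r-d(X,c_i)),\qquad q_{ij}=1-2d(c_i,c_j)/n. \]
\item[(b)] \emph{Euclidean space.} Let $\{c_i\}$ be any stationary point process in $\R^n$ with finite positive intensity, for example a periodic set with a uniform random shift. Let $r$ be the radius of a ball that contains one point on average. Put
\[ x_i=n\log(r/|c_i|),\qquad q_{ij}=1-|c_i-c_j|^2/(2r^2). \]
\item[(c)] \emph{Gaussian vectors.} Let $(G_1,\dots,G_n)$ be centred Gaussian with unit variances and arbitrary correlations $q_{ij}$. Define $t$ by $n\,\Pp(G_1>t)=1$, and put $x_i=t(G_i-t)$.
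\end{enumerate}

To describe the limits, let $\D$ be the compact space of sequences $0=a_1\ge a_2\ge\dots\ge-\infty$. Let $Q$ be a random finite measure on $\D$. Given $Q$, let $\Pi$ be a Poisson process on $\R\times\D$ with intensity $e^{-z}dz\otimes Q$. Each $(z,a)\in\Pi$ produces the \emph{cluster} of points $z+a_k$ with $a_k>-\infty$. Our main result is the following.

\begin{theorem}\label{main}
In each of the settings (a), (b), (c), for all $K,\epsilon>0$,
\begin{equation}\label{zeroone}
\Pp\big(\text{there are } i,j \text{ with } x_i,x_j\ge-K \text{ and } q_{ij}\notin(-\epsilon,\epsilon)\cup(1-\epsilon,1]\big)\to0 .
\end{equation}
Every subsequence has a further subsequence along which, for some random measure $Q$,
\begin{equation}\label{limit}
\sum_i\delta_{x_i}\Longrightarrow\sum_{(z,a)\in\Pi}\ \sum_{k:\,a_k>-\infty}\delta_{z+a_k},
\qquad\text{and}\qquad \E\int\sum_ke^{a_k}\,Q(da)\le1 .
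\end{equation}
Here the heights, listed in decreasing order and padded with $-\infty$, converge jointly in law. The overlaps converge to $1$ within clusters and to $0$ between clusters.
\end{theorem}

\begin{corollary}\label{counts}
Along a subsequence as in Theorem \ref{main}, put $\Lambda=Q(\D)$ and $\Lambda_k=\int(e^{a_k}-e^{a_{k+1}})\,Q(da)$. Then for every $y\in\R$,
\begin{equation}\label{gumbel}
\Pp(\max_ix_i\le y)\to\E\exp(-\Lambda e^{-y}),\qquad \#\{i:x_i\ge y\}\Longrightarrow\sum_{k\ge1}kP_k,
\end{equation}
where, given $Q$, the $P_k$ are independent Poisson variables with means $\Lambda_ke^{-y}$. If the overlaps of distinct points are bounded away from $1$, then $\Lambda_k=0$ for $k\ge2$.
\end{corollary}

In setting (c), every limit law of the maximum is therefore a randomly shifted Gumbel law, where the shift $-\infty$ is allowed. In setting (b), take any sequence of periodic sphere packings with density at least $e^{-Cn}$. The number of centres in a randomly placed ball of fixed expected count is then asymptotically mixed Poisson, and any two centres in that ball are seen from its midpoint at nearly a right angle.

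The theorem concerns the volume threshold only. If all heights fall far below it, then $Q=0$. The zero--one law can fail at lower levels. Indeed, let $G_{kl}=(Z_k+Z'_l)/\sqrt2$ for $k,l\le m$, with all $Z_k,Z'_l$ independent standard Gaussians. The two largest entries always have correlation $1/2$, and they occur at a level where the expected number of exceedances is only of order $\sqrt{\log m}$.

For the matching problem we obtain the following statement, in which $\gamma$ is Euler's constant.

\begin{corollary}\label{matching}
Let $N\to\infty$ with $\log N=o(n)$, and let $r,\lambda$ be as in (a), so that $\lambda\sim\sqrt{8\log N/n}$. For all probability measures $\nu$ supported on points $c_1,\dots,c_N\in\B$,
\begin{equation}\label{match}
\W(\nu,\mu)\ge r-\frac{\gamma+o(1)}{\lambda},\qquad\text{while}\qquad \E[\W(\mu_N,\mu)]=r-\frac{\gamma+o(1)}{\lambda}.
\end{equation}
If $\W(\nu,\mu)=r-(\gamma+o(1))/\lambda$, then the heights of $c_1,\dots,c_N$ converge to the Poisson process with intensity $e^{-z}dz$.
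\end{corollary}

The passage from \eqref{zeroone} to \eqref{limit} follows Biskup and Louidor \cite{BL16}, who used Liggett's theorem \cite{Lig78} in this way for the planar Gaussian free field. For that field and for branching Brownian motion, the analogue of \eqref{zeroone} is proved from the specific covariance \cite{DZ14,ABK11}. Our contribution is \eqref{zeroone} without any information on the overlaps. We first show that extreme points satisfy $q_{jk}\ge q_{ij}q_{ik}-o(1)$. This resembles Talagrand's positivity principle (see \cite{Pan13}), but the usual proof of that principle perturbs the field and would change which points are extreme. We then show that one intermediate overlap forces each point of a certain subfamily at height $-T$ to have overlap at least $c/T$ with a point near the top. Since $\int dT/T$ diverges, a bounded random variable would have unbounded variance.

The paper is organized as follows. Section 2 collects the Gaussian tools. Section 3 proves the inequality for triples, and Section 4 proves the zero--one law for Gaussian arrays. Section 5 deduces \eqref{zeroone}, \eqref{limit} and \eqref{gumbel}. Section 6 proves Corollary \ref{matching}, and Section 7 lists what remains open.

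\section{Preliminary}

Throughout, $g,h,h'$ are independent standard Gaussian vectors in a finite-dimensional space, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$. For a family of heights we write $I_K=I_K(x)=\{i:x_i\ge-K\}$.

\subsection{Gaussian interpolation}
Put $g^\rho=\rho g+\sqrt{1-\rho^2}\,h$. If $\Psi$ is smooth with bounded first and second derivatives, Gaussian integration by parts gives
\begin{equation}\label{interp}
\frac{d}{d\rho}\E\,\Psi(g,g^\rho)=\E\sum_l\partial_l\partial'_l\Psi(g,g^\rho),
\end{equation}
where $\partial_l$ and $\partial'_l$ act on the $l$-th coordinates of the two arguments. For Lipschitz $f$ we have
\begin{equation}\label{var}
\mathsf{Var}(f(g))=\int_0^1\E\ip{\nabla f(g)}{\nabla f(g^\rho)}\,d\rho,
\end{equation}
and the integrand is nonnegative. Both facts follow from the Hermite expansion. The use of \eqref{var} to control overlaps is due to Chatterjee \cite{Cha14}.

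\subsection{Lower tails of convex functions}
Ehrhard's inequality \cite{Ehr83} states that $A\mapsto\Phi^{-1}(\Pp(g\in A))$ is concave under Minkowski combinations of convex sets. We use it as in \cite{PV18}.

\begin{lemma}\label{tail}
For $K,\eta>0$ there is $A=A(K,\eta)$ with the following property. If $f$ is convex and $\Pp(|f(g)|\le K)\ge\eta$, then $\Pp(f(g)<-A\sqrt u)\le e^{-2u}$ for all $u\ge1$.
\end{lemma}
\begin{proof}
We may assume that $\Pp(f\le-K-1)>0$. Then $f$ is not constant, so it is unbounded above. The function $\psi(y)=\Phi^{-1}(\Pp(f\le y))$ is concave, and it is finite at $-K-1$ and at $K$. We have $\psi(-K-1)\le\Phi^{-1}(1-\eta)$. Since $\Phi$ is $1$-Lipschitz, $\psi(K)-\psi(-K-1)\ge\eta$. Concavity gives
\[ \psi(-K-1-s)\le\Phi^{-1}(1-\eta)-\frac{\eta s}{2K+1}\qquad(s\ge0), \]
and the lemma follows from $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$.
\end{proof}

\subsection{Gaussian arrays}
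An \emph{array with parameters $(t,\theta)$} is a finite family of unit vectors $v_i$ and numbers $t_i$ with
\[ |t_i-t|\le t^{1/3},\qquad\sum_i\bar\Phi(t_i)\le\theta . \]
Its heights are $x_i(g)=t(\ip g{v_i}-t_i)$ and its overlaps are $q_{ij}=\ip{v_i}{v_j}$. In Sections 3 and 4 we consider an arbitrary sequence of arrays with $\theta$ fixed and $t\to\infty$. Since the sequence is arbitrary, the conclusions hold uniformly over all arrays.

The density of $x_i$ at $x$ is at most $t^{-1}\Phi'(t_i)e^{-xt_i/t}$. By the Mills ratio, for large $t$,
\begin{equation}\label{density}
\sum_i\Pp(x_i\in dx)\le2\theta e^{-x+|x|/2}\,dx,\qquad\text{and so}\qquad\E\sum_{i\notin I_K}e^{2x_i}\le4\theta e^{-K/2}\quad(K\ge0).
\end{equation}
In particular $\max_ix_i$, $|I_K|$ and $\sum_ie^{2x_i}$ are bounded above in probability. For each $i$, the \emph{residuals}
\begin{equation}\label{residual}
y^i_j=x_j-q_{ij}x_i=t(q_{ij}t_i-t_j)+t\ip g{v_j-q_{ij}v_i}
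\end{equation}
are jointly independent of $x_i$.

For $0<T<t^2$ put $\alpha=\sqrt{1-T/t^2}$ and
\begin{equation}\label{move}
g_0=g,\qquad g_1=\alpha g+\frac{\sqrt T}{t}h,\qquad g_2=\alpha g+\frac{\sqrt T}{t}h'.
\end{equation}
The pair $(g_0,g_1)$ is exchangeable. For fixed $T$ we have, uniformly in $i$,
\begin{equation}\label{drift}
x_i(g_1)=\alpha x_i(g_0)-T/2+o(1)+\sqrt T\ip h{v_i}.
\end{equation}

\section{Positivity and transitivity of overlaps}

The starting point is an exact inequality. It says that negative overlaps are penalized when two copies of a Gaussian field share their randomness.

\begin{lemma}\label{swap}
Let $(b_j,u_j)$ be a finite family of numbers and vectors, let $s,\beta\ge0$, and let $w_j(h)$ be the probability weights proportional to $e^{b_j+s\ip h{u_j}}$. Put
\[ H(h,h')=\log\sum_{j,k}w_j(h)\,w_k(h')\,e^{-\beta\ip{u_j}{u_k}} . \]
Then $\E H(h,h)\le\E H(h,h')$.
\end{lemma}
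\begin{proof}
Let $p_{jk}$ be the probability weights proportional to the summands. Then
\[ \sum_l\partial_l\partial'_lH=\frac{s^2}{2}\sum_{j,k,j',k'}p_{jk}\,p_{j'k'}\,D,\qquad D=\ip{u_j-u_{j'}}{u_k-u_{k'}} . \]
Exchanging $k$ and $k'$ changes $D$ into $-D$, and $p_{jk'}p_{j'k}=p_{jk}p_{j'k'}e^{\beta D}$. The sum on the right therefore equals $\frac12\sum p_{jk}p_{j'k'}D(1-e^{\beta D})\le0$. Now integrate \eqref{interp} from $\rho=0$ to $\rho=1$.
\end{proof}

\begin{lemma}\label{positive}
Let $t\to\infty$. For each $t$ let $y_j(g)=m_j+t\ip g{u_j}$ be a finite family with $|u_j|\le1$ and $|m_j|\le3t^2$. Then for all $K,\epsilon>0$,
\[ \Pp\Big(\sum_je^{2y_j}\le K,\text{ and there are } j,k\text{ with } y_j,y_k\ge-K,\ \ip{u_j}{u_k}\le-\epsilon\Big)\to0 . \]
\end{lemma}
\begin{proof}
Suppose that this event, which we call $\mathcal B$, has probability at least $\eta>0$ along a subsequence. Then $\epsilon\le1$. Put $\delta=\eta\epsilon/8$. Add an index $o$ with $m_o=0$ and $u_o=0$, and define
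\[ F=\log\sum_je^{2y_j}\ge0,\qquad w_j=e^{2y_j-F}, \]
where the sum now includes $o$. Along a further subsequence the law of $F$ converges on $[0,\infty]$. Choose $L\ge\log(K+1)$ so that the limit gives mass at most $\delta$ to $[L,\infty)$.

Fix $T$ and use \eqref{move}. We have $y_j(g_1)\ge\alpha y_j(g_0)-3T+\sqrt T\ip h{u_j}$. Jensen's inequality and the bound $\sum_je^{2\alpha y_j}\ge e^{\alpha F}$ give
\[ F(g_1)\ge\alpha F(g_0)-6T+2\sqrt T\ip hb, \]
where $b$ depends only on $g_0$ and $|b|\le1$. So $F(g_0)$ is bounded in probability on the event $F(g_1)\le L$. By the choice of $L$ and exchangeability,
\begin{equation}\label{stay}
\Pp(F(g_1)\le L<F(g_0))=\Pp(F(g_0)\le L<F(g_1))\le\delta+o(1).
\end{equation}

Fix a large $\beta$, and let $H(g,g')=\log\sum_{j,k}w_j(g)w_k(g')e^{-\beta\ip{u_j}{u_k}}$. Note that $|H|\le\beta$. Let $\mathcal E=\{F(g_0)\le L\}$. Lemma \ref{swap}, applied conditionally on $g_0$, gives
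\begin{equation}\label{compare}
\E[\ind_{\mathcal E}H(g_1,g_1)]\le\E[\ind_{\mathcal E}H(g_1,g_2)].
\end{equation}

Consider the left side. The terms with $j=o$ show that $H(g_1,g_1)\ge-F(g_1)$. If $g_1\in\mathcal B$, then $F(g_1)\le L$ and $H(g_1,g_1)\ge\beta\epsilon-C$, where $C=4K+2\log(K+1)$. By \eqref{stay}, the left side is at least
\[ (\eta-\delta)(\beta\epsilon-C)-L-\delta\beta-o(1). \]

Consider the right side. Let $S_j=\{k:\ip{u_j}{u_k}\le-\delta\}$. Then
\[ H(g_1,g_2)\le\beta\delta+e^\beta\sum_jw_j(g_1)\sum_{k\in S_j}w_k(g_2). \]
Fix $j$ with $S_j\ne\emptyset$ and put $F_j=\log\sum_{k\in S_j}e^{2y_k(g_2)}$. When $h'$ moves in the direction $-u_j/|u_j|$, the variable $F_j$ increases at rate at least $2\delta\sqrt T$. Given $g_0$ and $g_1$, it therefore has a density bounded by $1/(\delta\sqrt T)$. Also $F_j\le F(g_2)$ and $\sum_{k\in S_j}w_k(g_2)\le\min(1,e^{F_j})$. Hence
\[ \E\Big[\ind(F(g_2)\le L)\sum_{k\in S_j}w_k(g_2)\,\Big|\,g_0,g_1\Big]\le\frac{L+1}{\delta\sqrt T}. \]
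By \eqref{stay} with $g_2$ in place of $g_1$, the right side of \eqref{compare} is at most
\[ 2\delta\beta+e^\beta\frac{L+1}{\delta\sqrt T}+o(1). \]

Let $t\to\infty$, then $T\to\infty$, and finally divide by $\beta$ and let $\beta\to\infty$. We obtain $(\eta-\delta)\epsilon\le3\delta$, which contradicts the choice of $\delta$.
\end{proof}

The bound on the first moment allows us to apply this lemma from the point of view of each extreme point.

\begin{lemma}\label{trans}
Consider arrays with $\theta$ fixed and $t\to\infty$, and let $K,\epsilon>0$. With probability tending to one, all $i,j,k\in I_K$ satisfy
\[ q_{jk}\ge-\epsilon\qquad\text{and}\qquad q_{jk}\ge q_{ij}q_{ik}-\epsilon . \]
\end{lemma}
\begin{proof}
It suffices to work on the event $\sum_je^{2x_j}\le e^{2L}$, for an arbitrary fixed $L\ge K$. The first inequality is Lemma \ref{positive} applied to $y_j=x_j$.

For the second, fix $i$. The residuals \eqref{residual} satisfy the hypotheses of Lemma \ref{positive}, with $\ip{u_j}{u_k}=q_{jk}-q_{ij}q_{ik}$. Suppose that the inequality fails for a triple $i,j,k\in I_K$. Then $|x_i|\le L$, and
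\[ \sum_le^{2y^i_l}\le e^{4L},\qquad y^i_j,\,y^i_k\ge-2L,\qquad\ip{u_j}{u_k}\le-\epsilon . \]
The event that these three conditions hold for some $j,k$ is independent of $x_i$. By Lemma \ref{positive}, applied to the worst $i$ for each $t$, its probability is $o(1)$ uniformly in $i$. Finally, $\sum_i\Pp(|x_i|\le L)$ is bounded by \eqref{density}.
\end{proof}

\section{For Gaussian arrays}

\begin{proposition}\label{gauss}
Consider arrays with $\theta$ fixed and $t\to\infty$, and let $K,\epsilon>0$. With probability tending to one, $q_{ij}\in(-\epsilon,\epsilon)\cup(1-\epsilon,1]$ for all $i,j\in I_K$.
\end{proposition}
\begin{proof}
Lemma \ref{trans} excludes overlaps at most $-\epsilon$. Call $i$ and $j$ \emph{partners} if $\epsilon\le q_{ij}\le1-\epsilon$, and suppose that the proposition fails. After passing to a subsequence and enlarging $K$, there is $\eta>0$ such that
\begin{equation}\label{bad}
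\Pp\big(\max_ix_i\le K\text{ and } I_K\text{ contains two partners}\big)\ge3\eta .
\end{equation}
The constants chosen below do not depend on $t$ or $T$.

\medskip
\emph{Step 1: a subfamily in which every point has high partners.}
For a set $J$ of indices and $i\in J$, let $M_i^J$ be the maximum of $y^i_j$ over the partners $j\in J$ of $i$, with $\max\emptyset=-\infty$. By \eqref{density}, we can choose $\eta'>0$ with $\eta'\sum_i\Pp(|x_i|\le K)\le\eta$. Start with $J$ equal to the whole index set. As long as some $i\in J$ has $\Pp(|M_i^J|\le2K)<\eta'$, remove one such $i$ from $J$. This procedure is deterministic. For a removed index $i$, let $J_i$ be the current set just before its removal.

Suppose that the event in \eqref{bad} occurs with partners $i,j$ that do not both survive, and that $i$ is removed first. Then $j\in J_i$, so $|x_i|\le K$ and $|M_i^{J_i}|\le2K$. By independence, the probability that this happens for some removed $i$ is at most $\eta'\sum_i\Pp(|x_i|\le K)\le\eta$. From now on $J$ is the final set and $M_i=M_i^J$. We have shown that
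\begin{equation}\label{core}
\Pp\big(|\max_{i\in J}x_i|\le K\big)\ge2\eta,\qquad\Pp(|M_i|\le2K)\ge\eta'\quad\text{for all } i\in J .
\end{equation}

\medskip
\emph{Step 2: every point of $J$ is linked to the top.}
Each $M_i$ is a convex function of $g$. By Lemma \ref{tail}, there is $A$ with $\Pp(M_i<-A\sqrt u)\le e^{-2u}$ for all $u\ge1$ and $i\in J$. Since $M_i$ is independent of $x_i$, \eqref{density} gives, for $U\ge1$,
\[ \E\,\#\{i\in J:x_i\le-U,\ M_i<-A\sqrt{|x_i|}\}\le\int_U^\infty2\theta e^{3u/2}e^{-2u}\,du=4\theta e^{-U/2}. \]
Choose $U\ge\max(1,4A^2/\epsilon^2)$ so that this is at most $\eta/4$. Let $\mathcal C$ be the event that the set above is empty. On $\mathcal C$, each $i\in J$ with $s=-x_i\ge U$ has a partner $j\in J$ with
\begin{equation}\label{climb}
-x_j\le q_{ij}s+A\sqrt s\le\min\Big\{(1-\tfrac\epsilon2)s,\ q_{ij}\,s\,e^{A/(\epsilon\sqrt s)}\Big\}.
\end{equation}

Fix $T\ge U$, and let $i_0\in J$ have height in $[-T,-U]$. Apply \eqref{climb} repeatedly to obtain $i_0,i_1,\dots,i_m$, stopping at the first height above $-U$. The depths $s_l=-x_{i_l}$ decrease geometrically, so $m$ is bounded in terms of $T$ and $\epsilon$. Since $s_{m-1}\ge1$, the sum $\sum_{l<m}s_l^{-1/2}$ is bounded in terms of $\epsilon$ alone. We use the second bound in \eqref{climb} for all steps but the last, and $q\ge\epsilon$ for the last. This gives
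\[ \prod_{l<m}q_{i_li_{l+1}}\ge\epsilon\,\frac{s_{m-1}}{s_0}\exp\Big(-\frac A\epsilon\sum_{l<m}s_l^{-1/2}\Big)\ge\frac{2c}{T} \]
for some $c=c(A,\epsilon)\in(0,1)$. The whole chain lies in $I_T$. Applying Lemma \ref{trans} along it shows that $q_{i_0i_m}$ is at least this product minus $c/T$, for all such chains, outside an event of probability $o(1)$. Thus, for fixed $T\ge U$, with probability at least $1-\eta/4-o(1)$,
\begin{equation}\label{linked}
\text{for every } i\in J\cap I_T\text{ there is } k\in J\text{ with } x_k>-U\text{ and } q_{ik}\ge c/T .
\end{equation}
When $x_i>-U$ we simply take $k=i$.

\medskip
\emph{Step 3: the variance diverges.}
Put $F=\log\sum_{j\in J}e^{2x_j}$ and $w_j=e^{2x_j-F}$ for $j\in J$. Choose $L>2\max(K,U)$ with $\Pp(F\ge L)\le\eta/8$ for all large $t$. Let $f$ be $F$ truncated to $[-L,L]$, so that $\nabla f=2t\,\ind(|F|<L)\sum_jw_jv_j$ almost everywhere. With $g_0,g_1$ as in \eqref{move}, define
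\[ R(T)=\E\Big[\ind\big(|F(g_0)|<L,\ |F(g_1)|<L\big)\sum_{k,i\in J}w_k(g_0)\,w_i(g_1)\,q_{ki}\Big]. \]
Substitute $\rho=\sqrt{1-T/t^2}$ in \eqref{var}. We find that $R\ge0$ and
\begin{equation}\label{budget}
2\int_0^{t^2}R(T)\,dT\le\mathsf{Var}(f)\le L^2 .
\end{equation}

Fix $T$. We claim that the terms with $q_{ki}<0$ contribute $o(1)$ to $R(T)$. For $a=0,1$, on the event $|F(g_a)|<L$, the total weight $w(g_a)$ outside $I_{K'}(x(g_a))$ has mean at most $4\theta e^{L-K'/2}$, by \eqref{density}. This is small for large $K'$. By \eqref{drift} and exchangeability, for large $K''$ both sets $I_{K'}(x(g_a))$ lie in $I_{K''}(x(g_0))$ with probability as close to one as we wish. On the latter set all overlaps are at least $-o(1)$ in probability, by Lemma \ref{trans}. This proves the claim.

To bound the other terms from below, let $i$ maximize $x_i(g_1)$ over $J$. Consider the following four conditions.
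\begin{enumerate}
\item[(i)] $|x_i(g_1)|\le K$. This has probability at least $2\eta$, by \eqref{core}.
\item[(ii)] $F(g_0)<L$ and $F(g_1)<L$. This fails with probability at most $\eta/4$.
\item[(iii)] $x_i(g_0)\ge-T$. Given $g_1$ satisfying (i), the variable $x_i(g_0)$ is Gaussian with variance $T$ and mean at least $-K-T/2-o(1)$. So for $T\ge T_0$ and large $t$, this fails with conditional probability at most $\eta/4$.
\item[(iv)] Statement \eqref{linked} holds for $g_0$.
\end{enumerate}
For fixed $T\ge\max(T_0,U)$ and large $t$, all four hold with probability at least $\eta$. In that case there is $k\in J$ with $x_k(g_0)>-U$ and $q_{ki}\ge c/T$. It follows that $|F(g_0)|<L$, $|F(g_1)|<L$ and $w_k(g_0)w_i(g_1)\ge e^{-4L}$. Therefore
\[ \liminf_{t\to\infty}R(T)\ge\frac{\eta\,c\,e^{-4L}}{T}\qquad\text{for all } T\ge\max(T_0,U). \]
By Fatou's lemma, this contradicts \eqref{budget}.
\end{proof}

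\section{For the three settings}

The three settings share one feature. A small random move preserves the law of the heights and acts on the highest ones as a Gaussian increment.

\begin{lemma}\label{common}
In each of the settings (a), (b), (c) the following hold.
\begin{enumerate}
\item[(i)] $\E\,\#\{i:x_i\ge y\}\to e^{-y}$ for every $y\in\R$.
\item[(ii)] For every $T>0$ and all large $n$ there are new heights $x'_i$ such that $(x,x',q)$ and $(x',x,q)$ have the same law, up to relabelling. Moreover, for every $K$ there are variables $\xi_i$, $i\in I_K(x)$, which given the original configuration are jointly centred Gaussian with unit variances and correlations $\tilde q_{ij}$, such that in probability
\[ \max_{i\in I_K(x)}\big|x'_i-x_i+T/2-\sqrt T\xi_i\big|+\max_{i,j\in I_K(x)}|\tilde q_{ij}-q_{ij}|\to0 . \]
\end{enumerate}
\end{lemma}
\begin{proof}
Once (i) is known, $|I_K|$ and $\max_ix_i$ are bounded above in probability. We use this in the proofs of (ii).

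\emph{Setting (a).} For $\sqrt n\ll s\ll n$, the standard moderate deviation estimate reads
\begin{equation}\label{moderate}
\Pp(\mathrm{Bin}(n,\tfrac12)\le n/2-s)=\exp\big(-(2+o(1))s^2/n\big).
\end{equation}
It gives $n/2-r\sim\sqrt{n\log N/2}$ and $\lambda\sim\sqrt{8\log N/n}$. In particular $\lambda\to0$ and $n\lambda^2\to\infty$. The ratio $\binom n{k+1}/\binom nk=\frac{n-k}{k+1}$ is at least $e^\lambda$ for $k<r$, and it is $e^{(1+o(1))\lambda}$ for $|k-r|=O(1/\lambda)$. Hence
\[ \sum_{k\le r-y/\lambda}\binom nk\sim\binom nr\frac{e^{-y}}\lambda . \]
Together with the minimality of $r$, this proves (i). The same ratio bound gives, for large $n$,
\begin{equation}\label{upper}
\Pp(\max_ix_i\ge y)\le2e^{-y}\qquad(y\ge0).
\end{equation}

For (ii), flip each coordinate of $X$ independently with probability $p=T/(n\lambda^2)\to0$, and let $x'$ be the heights seen from the new point. Given $X$, the vector $x'-x$ is a sum of independent vectors with entries bounded by $\lambda$. Its covariances are $\lambda^2p(1-p)\ip{c_i}{c_j}=(1-p)Tq_{ij}$. Since $n-2r=n\tanh(\lambda/2)$, its means are
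\[ -\lambda p\,(n-2d(X,c_i))=-T\,\frac{\tanh(\lambda/2)}\lambda-2px_i=-T/2+o(1) \]
for bounded $x_i$. The Lindeberg--Feller theorem in bounded dimension shows that the conditional law of these increments on $I_K$ is close, in Prokhorov distance, to the Gaussian law with means $-T/2$ and covariances $Tq_{ij}$. Strassen's theorem provides the coupling.

\emph{Setting (b).} Statement (i) holds with equality. Put $\sigma=r\sqrt T/n$ and $x'_i=n\log(r/|c_i-\sigma h|)$. By stationarity, the map $(\{c_i\},h)\mapsto(\{c_i-\sigma h\},-h)$ preserves the joint law. Let $\xi_i=\ip h{c_i}/|c_i|$. For bounded heights we have $|c_i|=r(1+O(1/n))$, so $\tilde q_{ij}=q_{ij}+O(1/n)$. Since $|h|^2/n\to1$ in probability,
\[ \frac{|c_i-\sigma h|^2}{|c_i|^2}=1-\frac{2\sqrt T\xi_i-T+o(1)}n \]
in probability. Taking logarithms gives (ii).

\emph{Setting (c).} Statement (i) follows from the Mills ratio, and (ii) is \eqref{drift}.
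\end{proof}

\begin{proof}[Proof of \eqref{zeroone}]
It suffices to prove the statement for $x'$. Take $T$ large and put
\[ S=\{i:|x_i+T/2|\le T^{2/3}\}. \]
By exchangeability, $\Pp(I_K(x')\not\subset S)$ is the probability that some $i\in I_K(x)$ has $|x'_i+T/2|>T^{2/3}$. Lemma \ref{common} therefore gives
\[ \lim_{T\to\infty}\limsup_n\Pp(I_K(x')\not\subset S)=0 . \]
For $i\in S$, Lemma \ref{common} also gives $x'_i=t(\xi_i-t_i)+o(1)$ in probability, where now
\[ t=\sqrt T,\qquad t_i=\frac{T/2-x_i}{\sqrt T},\qquad|t_i-t|\le t^{1/3}. \]
Let $\zeta$ be Gaussian with mean $-T/2$ and variance $T$. By part (i) of the lemma,
\[ \limsup_n\E\sum_{i\in S}\bar\Phi(t_i)\le\int_\R e^{-z}\,\Pp(z+\zeta>0)\,dz=\E e^\zeta=1 . \]
So with probability at least $1-1/\theta-o(1)$, the family $(\xi_i,t_i)_{i\in S}$ is, given the original configuration, an array with parameters $(\sqrt T,\theta)$. Its overlaps are $q_{ij}+o(1)$. Apply Proposition \ref{gauss} with $K+1$ and $\epsilon/2$, recalling that it is uniform over arrays. Letting $n\to\infty$, then $T\to\infty$, and then $\theta\to\infty$ completes the proof.
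\end{proof}

\begin{proof}[Proof of \eqref{limit}]
List the heights in decreasing order, together with their overlaps. By compactness of countable products of $[-\infty,\infty]$, this list converges in law along a subsequence. By Lemma \ref{common}(i) and Fatou's lemma, no limiting height is $+\infty$, and the finite limiting heights have mean intensity at most $e^{-z}dz$. By \eqref{zeroone} their overlaps are $0$ or $1$. By Lemma \ref{common}(ii) these overlaps form a positive semidefinite matrix with unit diagonal. So overlap $1$ is an equivalence relation. Record each class as $(z,a)\in\R\times\D$, where $z$ is its largest height and $a$ lists its heights relative to $z$. Call the resulting point process $\Pi$.

We claim that the law of $\Pi$ is unchanged when an independent copy of $\zeta$ is added to each $z$. Fix $T$ and $K'$. By Lemma \ref{common}(ii), the heights $x'_i$ with $i\in I_{K'}(x)$ converge jointly with their overlaps. The limit consists of the limiting heights above $-K'$, each class being moved by its own copy of $\zeta$. The remaining points do not matter as $K'\to\infty$. Indeed, exchangeability gives $\limsup_n\Pp(I_K(x')\not\subset I_{K'}(x))\to0$, and in the limit the expected number of points moved from below $-K'$ to above $-K$ is at most $\int_{-\infty}^{-K'}e^{-z}\Pp(z+\zeta\ge-K)\,dz\to0$. Since $(x',q)$ and $(x,q)$ have the same law, the claim follows.

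It remains to prove a marked version of Liggett's theorem. Let $p_T$ be the density of $\zeta$, and note that $e^up_T(u)=p_T(-u)$. Let $f\ge0$ be continuous with support in $[-K,K]\times\D$. Put
\[ \phi=1-e^{-f},\qquad\phi_T(z,a)=\int p_T(y-z)\phi(y,a)\,dy,\qquad Q_T=\sum_{(z,a)\in\Pi}p_T(-z)\,\delta_a . \]
We have $\phi_T\le2K/\sqrt T$ and $\E\sum_\Pi\phi_T\le e^K$. By the claim, as $T\to\infty$,
\[ \E e^{-\sum_\Pi f}=\E\prod_\Pi(1-\phi_T)=\E e^{-\sum_\Pi\phi_T}+o(1). \]
The bound on the intensity also gives $\E Q_T(\D)\le1$ and
\[ \E\Big|\sum_\Pi\phi_T-\iint\phi(y,a)e^{-y}\,dy\,Q_T(da)\Big|\le\int_{-K}^Ke^{-y}\int_\R|p_T(z-y)-p_T(z)|\,dz\,dy\to0 . \]
Since $\D$ is compact, $Q_T$ converges in law to some $Q$ along a sequence $T\to\infty$. Thus
\[ \E e^{-\sum_\Pi f}=\E\exp\Big(-\iint(1-e^{-f(y,a)})\,e^{-y}\,dy\,Q(da)\Big) \]
for every $f$, which identifies the law of $\Pi$. The mean intensity of all the points is then $e^{-z}dz$ times $\E\int\sum_ke^{a_k}Q(da)$, so this factor is at most $1$.
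\end{proof}

\begin{proof}[Proof of \eqref{gumbel}]
A cluster $(z,a)$ has exactly $k$ points in $[y,\infty)$ when $y-a_k\le z<y-a_{k+1}$. Such clusters have total intensity $\Lambda_ke^{-y}$, and $\sum_k\Lambda_k=\Lambda$. Almost surely no limiting point equals $y$, so \eqref{gumbel} follows. If the overlaps of distinct points stay away from $1$, then every cluster is a single point.
\end{proof}

\section{The matching problem on the Boolean cube}

Let $M_n=\max_ix_i$ in setting (a), so that $\min_id(X,c_i)=r-M_n/\lambda$.

\begin{proof}[Proof of Corollary \ref{matching} for an arbitrary $\nu$]
Every coupling of $\mu$ and $\nu$ costs at least $r-\E M_n/\lambda$. Take a subsequence as in Theorem \ref{main}. By \eqref{gumbel}, $M_n$ converges in law to $\log\Lambda$ plus an independent standard Gumbel variable, and $\E\Lambda\le1$. By \eqref{upper}, Fatou's lemma and Jensen's inequality,
\[ \limsup\E M_n\le\gamma+\E\log\Lambda\le\gamma . \]
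This proves the first part of \eqref{match}. In the equality case $\E\log\Lambda=0$, so $\Lambda=1$ almost surely. The inequality in \eqref{limit} then forces $a_2=-\infty$ for $Q$-almost every $a$. Every subsequential limit is thus the stated Poisson process.
\end{proof}

The computation for the empirical measure is elementary and does not use Theorem \ref{main}.

\begin{proof}[Proof of \eqref{match} for $\mu_N$]
Now let the $c_i$ be independent and uniform. Put $\Delta=\max_i|d(X,c_i)-n/2|$. Hoeffding's inequality gives $\E\Delta^2=O(n\log N)$, and hence $\E M_n^2=O(\log^2N)$.

We first show that $\E M_n\to\gamma$. The heights are i.i.d., so $M_n$ converges to a standard Gumbel variable. For large $n$, the ratio of consecutive binomial coefficients is at least $e^{\lambda/3}$ up to $k=(r+n/2)/2$. Consequently
\[ \Pp(M_n<-y)\le\exp(-e^{(y-\lambda)/3})\qquad\text{for }0\le y\le\lambda(n/2-r)/2\sim\log N . \]
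Together with \eqref{upper} and the bound on $\E M_n^2$, this gives uniform integrability.

Next we show that the Voronoi cells have nearly equal masses. Put $D_i=d(X,c_i)+U_i$, with $U_i$ independent and uniform on $(0,1)$. Let $\pi_i$ be the probability, given $c_1,\dots,c_N$, that $D_i$ is the smallest. Define $D'_i$ in the same way from an independent copy $(X',U')$. Let $p$ and $p'$ be the values of the distribution function of $D_1$ at $D_1$ and $D'_1$. They are independent and uniform on $(0,1)$, and
\[ \E\pi_1^2=\E(1-p-p'+p'')^{N-1},\qquad p''=\Pp(D_2<D_1,\,D'_2<D'_1\mid X,X',D_1,D'_1). \]
The event $\max(p,p')>4\log N/N$ contributes at most $N^{-3}$. So does the event $\ip X{X'}>n/3$, whose probability is at most $e^{-n/18}$. Outside these events we have $|X+X'|^2\le8n/3$, and \eqref{moderate} shows that the event defining $p''$ implies
\[ \ip{X+X'}{c_2}\ge(1-o(1))\sqrt{8n\log N}. \]
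Hoeffding's inequality then gives $p''\le N^{-3/2+o(1)}$, and the integrand is at most $((1-p)(1-p'))^{N-1}(1+2p'')^N$. Since $\E(1-p)^{N-1}=\E\pi_1=1/N$, we obtain $\mathsf{Var}(N\pi_1)\le N^{-1/3}$ for large $n$. Hence $\E\sum_i(\pi_i-1/N)^+\le N^{-1/6}$.

Finally, if $D_i$ is the smallest, send $X$ to $c_i$ with probability $\min(1,1/(N\pi_i))$. Distribute the remaining mass among the points that have received less than $1/N$. This couples $\mu$ with $\mu_N$. The cost exceeds $\min_id(X,c_i)$ by at most $2\Delta$, and only on an event of probability at most $N^{-1/6}$. By the Cauchy--Schwarz inequality, the expected excess is $O(N^{-1/12}\sqrt{n\log N})=o(1/\lambda)$.
\end{proof}

\section{Conclusion}

In settings (a), (b) and (c), Poisson structure at the volume threshold needs no independence assumption. The first moment and a small Gaussian move already force it, up to a random intensity and clusters. On the Boolean cube with $N\to\infty$ and $\log N=o(n)$, this explains why the empirical measure is almost optimal: every equally good measure on $N$ points has the same limiting nearest-point statistics.

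Three questions remain. First, we have not treated $N=e^{\kappa n}$ on the Boolean cube. There a single flip changes the heights by a constant, so Lemma \ref{common}(ii) fails. Second, the proof gives no rate in \eqref{zeroone}, and we do not know how fast $\theta$ may grow in Proposition \ref{gauss}. The example in the introduction shows that $\theta$ of order $t$ is too fast. Third, we have not determined exactly which laws of $Q$ occur in each setting.

\end{document}
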